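# Unobserved Independent Changes Identify Nonparametric Causal Models with Feedback and Nonstationary Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Data collected across domains or over time often come from a causal system whose modules change independently. Huang et al. (2020) used this property to orient the edges of an acyclic graph. Their criterion does not cover feedback, and it gives no answer when two adjacent changing variables are confounded. We prove that independent changes generically determine the whole structural equation model, even in these cases. The graph may have arbitrary cycles. The equations are nonparametric and monotone in their noises, and none of them is invariant. The noises may be dependent, their joint law may change, and modules may share part of their change. Only the unlabelled set of distributions is observed. First, we show that this set determines the hidden driving force of each module. Second, we show that it determines every equation and the noise law in every domain, up to the scale of each noise and a relabelling of the equations. When loop gains are below one, it therefore determines the graph and all counterfactuals. With independent noises, one scalar driving force per equation suffices. Finally, we show that changing one equation at a time is not enough, even if the targets are known.

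## 1. Introduction

Many systems of scientific interest contain feedback. Price and quantity determine each other, and so do the activities of connected brain regions. Such systems usually have unmeasured common causes as well, and experiments on them are costly. What is often available is a large collection of data sets from different places or periods, across which the system has changed for reasons that nobody recorded.

A structural equation should be able to change while the others stay as they are (Haavelmo, 1944). Huang et al. (2020) turned this idea into a discovery method, CD-NOD, which orients an edge by asking which factorization has independently changing factors. Their identifiability theorem is for acyclic graphs, and it assumes that the wrong factorization has dependent factors. The method leaves an edge undirected if its endpoints share a source of change, called a pseudo confounder (their Section 4.2.2). It also cannot orient an edge whose endpoints both change and share a stationary confounder (their Section 6.2). Feedback and nonstationary confounders are left for future work.

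This paper asks how much independent changes really determine.

1. Can we tell from the distributions alone which changes belong to which module?
2. Can we recover the graph and the structural equations when there are both cycles and confounders?
3. Are the conditions needed for this typical?

We use two properties of structural equations. (i) With independent uniform noises, the density is a determinant with one row per equation. It is therefore multilinear in the equations, whether or not the graph is acyclic. (ii) With arbitrary noises, the second-order interaction between the changes of two equations has rank at most two. One rank-one term comes from confounding and the other from feedback. These properties take the place of the Markov factorization.

For the first question, we show that only the true separation of the changes respects these rank constraints (Proposition 1). For the second, we show that the interactions determine each noise as a function of the observed variables (Propositions 2 and 3). Together these give the main result, Theorem 1: *the unlabelled set of distributions determines the structural model in every domain*. For the third, Theorem 2 shows that the assumptions hold generically for every directed graph and every pattern of shared changes.

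Section 2 defines the problem and reviews related work. Sections 3 and 4 carry out the two phases of the identification. Section 5 treats genericity, and Section 6 compares independent changes with soft interventions. The longer proofs are in the appendices.

## 2. Problem Definition and Related Work

### 2.1 Causal Models with Changing Equations

Let $V=(V_1,\dots,V_m)$, with $m\ge2$, be observed in domains or at times $c$. Each domain has an unobserved *driving force* $\theta(c)$ in a compact box $\Theta\subset\mathbb R^k$ with nonempty interior $\Theta^\circ$. Given $\theta$, the data solve

$$V_i=f_i(\mathrm{PA}^i,\theta_{K_i},\epsilon_i),\quad i=1,\dots,m,\qquad \epsilon\sim q(\theta_{K_0};\cdot). \tag{1}$$

Here $K_0,\dots,K_m$ are sets of coordinates that cover $\{1,\dots,k\}$. The parents $\mathrm{PA}^i$ are the other variables on which $f_i$ actually depends. They define a directed graph $G$, which may have cycles. Let $D_i$ consist of $i$ and its parents.

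Each $f_i$ is increasing in $\epsilon_i$, so equation $i$ can be written as $\epsilon_i=F_i(\theta;V)$, where $F_i$ depends only on $\theta_{K_i}$ and $v_{D_i}$. We require that $F$ and $q$ are smooth, that $q>0$ and $\partial F_i/\partial v_i>0$, and that $F(\theta;\cdot)$ is a diffeomorphism of $\mathbb R^m$. The last condition gives (1) a unique solution. With $J=\partial F/\partial v$, the density of $V$ is

$$p_\theta(v)=q\big(\theta;F(\theta;v)\big)\,|\det J(\theta;v)|. \tag{2}$$

The *modules* are the equations $1,\dots,m$ and, if $K_0\neq\emptyset$, the noise law, which has index $0$. Let $I$ be the set of modules. A coordinate is *private* to module $i$ if it lies in $K_i$ and in no other $K_j$. Write $\theta_i\in\mathbb R^{k_i}$ for the private coordinates of module $i$, and $g$ for the shared ones.

By *independent changes* we mean that $k_i\ge1$ for every module and that the values $\theta(c)$ are dense in $\Theta$. Density holds almost surely if $g$ and the $\theta_i$ are drawn independently, with full support, in infinitely many domains. It also holds for a stationary ergodic force with full support, observed over unbounded time. The $L^1$ closure of the observed densities is then

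$$\mathcal P=\{p_\theta:\theta\in\Theta\}.$$

We are given only the set $\mathcal P$. We are not given $\theta(c)$, its dimension, the sets $K_i$, or the graph.

The model has counterparts of all three kinds of confounders in Huang et al. (2020). The shared coordinates $g$ are pseudo confounders. Dependence among the noises represents hidden common causes, which are stationary if $K_0=\emptyset$ and nonstationary otherwise. We say that the model has *independent noises* if $K_0=\emptyset$ and $q$ is a product.

The scale of a noise is arbitrary. We therefore aim to recover its rank,

$$U_i(\theta;v)=\Pr\nolimits_\theta\big(\epsilon_i\le F_i(\theta;v)\big).$$

The functions $U_i$ and the density $p_\theta$ determine (1) up to increasing transformations of the noises.

### 2.2 Related Work

The use of independent shifts to separate supply from demand goes back to Leontief (1929). Linear feedback systems with fixed coefficients can be identified from heteroskedasticity (Rigobon, 2003), non-Gaussianity (Lacerda et al., 2008), or unknown shift interventions (Rothenhäusler et al., 2015). Our condition on loop gains is the cycle-product condition of the last paper.

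For nonlinear cyclic models, Mooij et al. (2011) study two variables with additive Gaussian noise. Conditional independence methods identify equivalence classes (Forré and Mooij, 2018; Mooij et al., 2020). Sethuraman and Fekri (2025) identify an interventional equivalence class from hard interventions under correlated Gaussian noise. Turkoglu et al. (2026) treat soft interventions with unknown targets and independent noises.

The closest results on recovering nonparametric equations with feedback and dependent noises are those of Matzkin (2008, 2015) and Berry and Haile (2018). They use observed instruments with known exclusion restrictions, and their constructive results impose an index structure on the equations. We borrow their strategy of differentiating (2). In our setting the instruments are unobserved and no index structure is imposed.

Nonlinear ICA from nonstationarity assumes an invariant mixing function (Hyvärinen and Morioka, 2016), as do Montagna and Locatello (2026) for acyclic models. Guo et al. (2023) allow independently changing mechanisms under acyclicity, causal sufficiency and faithfulness. Karlsson and Krijthe (2023) use such changes to detect confounding. We know of no earlier result that identifies nonparametric cyclic equations, all of them changing, from unlabelled distributions.

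## 3. Phase I: Separation of the Driving Forces

Write $\ell=\log p_\theta(v)$ and $\partial_l=\partial/\partial v_l$.

### 3.1 Assumptions

**Assumption 1 (No redundant forces).** The map $\theta\mapsto p_\theta$ is injective. For each $\theta$, the $k$ first derivatives of $\ell$ in $\theta$ are linearly independent functions of $v$.

Let $e$ be a vector-valued function that depends only on $v_{D_i}$. Call $e$ *rich at $v$* if $e(v)$ and its distinct first and second partial derivatives in the variables $D_i$ are linearly independent. There are $r_i=(|D_i|+1)(|D_i|+2)/2$ such vectors. Richness is an open condition.

The next assumption has two versions. The first is for independent noises and allows $k_i=1$.

**Assumption 2a (Sufficient change).** For every $i$ and $g$, and all $v$ in a dense set, there are finitely many values $\theta_i^0,\dots,\theta_i^n$ such that $\big(U_i(g,\theta_i^a;\cdot)-U_i(g,\theta_i^0;\cdot)\big)_{a=1}^n$ is rich at $v$.

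**Assumption 2b (Sufficient local change).** For every $i\ge1$ and $\theta$, the function $\partial F_i/\partial\theta_i$ is rich on a dense set of $v$. If $0\in I$, then for every $j$ and $\theta$, the first and second $u_j$-derivatives of $\partial\log q(\theta;u)/\partial\theta_0$ are linearly independent on a dense set of $u$.

Call a partial derivative of $\ell$ in $\theta$ *internal* if all its indices lie in a single $K_i$. The model imposes algebraic identities on derivatives taken across modules. The last assumption excludes accidental identities that constrain the internal ones.

**Assumption 3 (Faithfulness of changes).** The following holds for $n\in\{2,4\}$ and all $\theta$ in a dense set. Suppose that a polynomial of degree at most three in the $\theta$-derivatives of $\ell$ of orders $1,\dots,n$, with coefficients not depending on $v$, vanishes for all $v$. Then it still vanishes for all $v$ when the internal derivatives of order $n$ are replaced by arbitrary numbers.

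None of these assumptions refers to a competing graph or factorization. Section 5 shows that they are generic.

### 3.2 How Two Changes Interact

Let $Z_i$ be the $i$th column of $J^{-1}$. It is the response of $V$ to a change in $\epsilon_i$. We let it act on functions by $Z_ih=\sum_l(Z_i)_l\,\partial_lh$. In the coordinates $u=F(\theta;v)$ it is $\partial/\partial u_i$, so the $Z_i$ commute and $Z_iF_j=\delta_{ij}$. Put

$$e_i=\frac{\partial F_i}{\partial\theta_i},\qquad s_i=\frac{\partial\ell}{\partial\theta_i},\qquad S_{ij}=\frac{\partial^2\ell}{\partial\theta_i\,\partial\theta_j^\top}.$$

Let $\gamma_i$ and $\gamma_{ij}$ be the first and second $u$-derivatives of $\log q$, evaluated at $F$.

**Lemma 1.** For distinct equations $i$ and $j$,

$$s_i=Z_ie_i+\gamma_ie_i,\qquad S_{ij}=\underbrace{\gamma_{ij}\,e_ie_j^\top}_{\text{confounding}}-\underbrace{(Z_je_i)(Z_ie_j)^\top}_{\text{feedback}}. \tag{3}$$

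If $0\in I$, then $S_{0j}=(Z_js_0)\,e_j^\top$.

*Proof.* Only row $i$ of $J$ depends on $\theta_i$. Applying $d\log|\det J|=\operatorname{tr}(J^{-1}dJ)$ to (2) gives $s_i$. The formula $d(J^{-1})=-J^{-1}(dJ)J^{-1}$ gives

$$\partial Z_i/\partial\theta_j^\top=-Z_j\,(Z_ie_j)^\top. \tag{4}$$

Since $e_i$ does not depend on $\theta_j$, differentiating $s_i$ gives $S_{ij}$. Finally, $s_0$ depends on $\theta_j$ only through $F_j$. ∎

The feedback term vanishes unless $i$ and $j$ are ancestors of each other. For an acyclic model with independent noises, (3) reduces to $S_{ij}=0$, which reflects the Markov factorization.

### 3.3 Recovery of the Driving Forces

Let $M$ and $M'$ be two models with the same set $\mathcal P$. Primes mark the objects of $M'$. We consider two settings.

- **Setting A (independent noises).** Both models have independent noises and satisfy Assumption 1. The model $M$ satisfies Assumptions 2a and 3. The model $M'$ has at least as many private coordinates as $M$.
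- **Setting B (arbitrary noises).** Both models satisfy Assumptions 1, 2b and 3.

In Setting A the competitor $M'$ need not satisfy Assumptions 2a and 3. The condition on its private coordinates is automatic when the private forces of $M$ are scalar. If both models satisfy Assumptions 2a and 3, it can be arranged by exchanging them.

**Proposition 1.** In either setting, the relation $p_\theta=p'_{\theta'}$ defines a diffeomorphism $\Theta^\circ\to\Theta'^\circ$. Moreover $I'=I$, and there is a permutation $\pi$ of $I$, with $\pi(0)=0$ if $0\in I$, such that $k'_{\pi(i)}=k_i$ and the diffeomorphism has the form

$$g'=g'(g),\qquad \theta'_{\pi(i)}=\theta'_{\pi(i)}(g,\theta_i).$$

*Basic idea of the proof.* Two modules of $M'$ interact with low rank, and this is a polynomial identity in the derivatives of $\ell$. If both moved the same module of $M$, the identity would constrain an internal derivative, contrary to Assumption 3. Counting then matches the modules. Appendix B gives the full proof.

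Thus $\mathcal P$ determines which domains differ in a single module, and which domains have the same pseudo confounders.

## 4. Phase II: Recovery of the Structural Equations

By Proposition 1 we can parametrize both models by $\theta$, and give equation $\pi(i)$ of $M'$ the index $i$. We do so in Sections 4.1 and 4.2. We also hold $g$ and $\theta_0$ fixed there.

### 4.1 With Independent Noises

Here $p_\theta=|\det\partial U/\partial v|$. Multilinearity lets us work with arbitrary sets of versions of each equation, including finite sets.

**Proposition 2.** For each $i$, let $\{U_i^a\}$ and $\{U_i'^a\}$ be families of smooth functions on $\mathbb R^m$ with a common index set. Suppose that for every choice of $a_1,\dots,a_m$, the maps $(U_i^{a_i})_i$ and $(U_i'^{a_i})_i$ are diffeomorphisms onto $(0,1)^m$ with equal Jacobian determinants. Suppose also that $U_i^a$ depends only on $v_{D_i}$, and that at each point of a dense set some finite vector $(U_i^a-U_i^{a_0})_a$ is rich. Then every $U_i'^a$ equals $U_i^a$ or $1-U_i^a$.

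*Basic idea of the proof.* The two determinants also agree for mixtures of versions. Applying Lemma 1 to these mixtures shows that the map between the two noise vectors has a triangular Jacobian on a dense set. The order of the variables may vary from point to point. The inequality of arithmetic and geometric means then forces each component of the map to be the identity or a reflection. This last device comes from Gromov's (1986) proof of the isoperimetric inequality. See Appendix C.

### 4.2 With Hidden Confounders

With dependent noises the density is no longer multilinear. We use instead the subspace

$$N_i=\operatorname{span}\{\,s_i,\ \text{the columns of }S_{ij}\text{ for all equations }j\ne i\,\}, \tag{5}$$

which is computed from the densities alone.

**Proposition 3.** In Setting B, on a dense open set of $(\theta_1,\dots,\theta_m,v)$,

$$l\in D_i\iff\partial_ls_i\notin N_i. \tag{6}$$

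Moreover, $F_i'=\varphi_i\circ F_i$ for diffeomorphisms $\varphi_i$ of $\mathbb R$ that do not depend on $\theta_1,\dots,\theta_m$.

*Basic idea of the proof.* The space $N_i$ involves only $e_i$ and its first derivatives, whereas $\partial_ls_i$ involves second derivatives exactly when $l\in D_i$. The way $N_i$ moves with $v$ separates the two terms of (3). The feedback term then gives the level sets of $F_i$ within a loop. The invariance of the noise law under changes of $\theta_1,\dots,\theta_m$ fixes the dependence on upstream variables. See Appendix D.

### 4.3 Identifiability

We return to the original indices of $M'$.

**Theorem 1.** Let $M$ and $M'$ generate the same set of distributions, in Setting A or Setting B. Then there is a permutation $\pi$ of the equations such that, whenever $p_\theta=p'_{\theta'}$,

$$U'_{\pi(i)}(\theta';\cdot)=U_i(\theta;\cdot)\quad\text{or}\quad U'_{\pi(i)}(\theta';\cdot)=1-U_i(\theta;\cdot),\qquad i=1,\dots,m.$$

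*Proof.* Apply Proposition 1 and take $\theta\in\Theta^\circ$.

In Setting A, each Jacobian determinant has constant sign by connectedness. The two are therefore equal after reflecting one noise if necessary. For fixed $g$, apply Proposition 2 with the interior values of $\theta_i$ as indices. The values in Assumption 2a can be taken interior, since richness is open.

In Setting B, Proposition 3 shows that corresponding noises are strictly monotone functions of each other. Their ranks are then equal or reflected.

Ranks are continuous in $\theta$, and the correspondence $\theta\mapsto\theta'$ is a homeomorphism of the closed boxes (Appendix B, Step 1). The conclusion therefore extends to the boundary. ∎

The permutation cannot be dropped in general. If each equation on a cycle can also be solved for its predecessor, doing so reverses the cycle and changes no distribution. Define the *gain* of a directed cycle as the product of $|\partial f_i/\partial v_j|=|\partial_jF_i/\partial_iF_i|$ over its edges $j\to i$.

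**Corollary 1.** In Theorem 1, the nontrivial cycles of $\pi$ trace disjoint directed cycles of $G$. If $G$ is acyclic, or if all gains in both models are below one, then $G'=G$ and $U'=U$. The two models then have the same interventional and counterfactual distributions in every domain, wherever these are defined.

*Proof.* At an interior $\theta$, the gradients of $F_i$ and $F'_{\pi(i)}$ are parallel. Since $\partial_{\pi(i)}F'_{\pi(i)}>0$, we have $\pi(i)\in D_i$, which gives the first claim. A nontrivial cycle of $\pi$ has gain $\prod_i|\partial_{\pi(i)}F_i/\partial_iF_i|$ in $M$, and its reversal has the reciprocal gain in $M'$. So $\pi$ is the identity under either hypothesis. Both $U_i$ and $U_i'$ increase in $v_i$, which excludes reflection. The equations and the joint law of the rank noises are then the same. ∎

**Remark.** In Setting A, the proof of Theorem 1 never uses that the equations of $M'$ are solved for particular variables. Suppose that we observe only $X=h(V)$ for an unknown fixed diffeomorphism $h$, and that a competitor uses $h'$. Applying the proof to $F'\circ h'^{-1}\circ h$ shows that the noises are identified as functions of $X$ in every domain. This is an identifiability result for nonlinear ICA with a mixing function that changes across domains.

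## 5. The Assumptions Hold Generically

We use finite-dimensional families of perturbations, in the spirit of prevalence (Hunt et al., 1992).

**Theorem 2.** Fix any directed graph and any sets $K_i$ as in Section 2.1. Take any model $(F,q)$ that uses no arguments other than those allowed, and that has $\sup\|J^{-1}\|<\infty$ and $\inf\partial_iF_i>0$ for all $i$. There is a finite-dimensional linear space $\Lambda$ of smooth perturbations, which use only the allowed arguments and leave $q$ unchanged if $K_0=\emptyset$, with the following property. For Lebesgue-almost every $\lambda$ in a neighbourhood of $0$ in $\Lambda$, the perturbed model satisfies

1. Assumptions 1 and 3;
2. Assumption 2a, if the noises are independent;
3. Assumption 2b, if $k_i\ge r_i$ for all $i\ge1$, and $k_0\ge2$ when $0\in I$.

The proof is in Appendix E. The required dimension of a private force depends only on the number of parents. For a loop of two variables it is one with independent noises and six with arbitrary noises. The box $\Theta$ may be arbitrarily small.

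## 6. Relations between Independent Changes and Soft Interventions

Huang et al. (2020) view distribution shifts as soft interventions performed by nature, and argue that they can be the more informative of the two. Our proofs rest on domains in which several equations have changed at once. The next result shows that such domains cannot be dropped from Proposition 2.

**Proposition 4.** There are two models on two variables with the following properties. Both have independent noises and gains below one, and both satisfy Assumptions 2a and 2b. They have the same density whenever $\theta_1=0$ or $\theta_2=0$. At $\theta=0$, neither variable affects the other in the first model, while each affects the other in the second.

*Proof.* Let $\Phi$ and $\nu$ be the standard normal distribution function and density. Let $y$ be the rotation of $v$ by a small nonzero angle, and write $\partial_i'=\partial/\partial y_i$. Let $b(v)\in\mathbb R^{10}$ be the vector of monomials of degree at most three, multiplied by a smooth function $w>0$. For $\{i,j\}=\{1,2\}$ and $\theta_i\in[-1,1]^{10}$, put

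$$U_i=\Phi(v_i)+\frac{\theta_i^\top\partial_i'b}{\nu(v_j)},\qquad U_i'=\Phi(y_i)+\frac{\theta_i^\top\partial_ib}{\nu(y_j)}.$$

By a partition of unity, $w$ and its first two derivatives can be made smaller than any prescribed positive continuous function. We can thus make $\Phi^{-1}(U_i)$ and $\Phi^{-1}(U'_i)$ uniformly $C^1$-close to $v_i$ and $y_i$. Both systems are then models with small gains.

At every point, the derivatives of $b$ of order at most three are linearly independent. This gives richness. If $\theta_j=0$, both densities equal $\nu(v_1)\nu(v_2)+\theta_i^\top\partial_i\partial_i'b$. At $\theta=0$ the equations are $\epsilon_i=v_i$ in one model and $\epsilon_i=y_i$ in the other. ∎

## 7. Discussion and Conclusions

We have shown that independent changes generically determine a nonparametric structural model with feedback, pseudo confounders and changing noise dependence. Neither the changes nor their targets need to be observed. The information lies in how the changes of different modules combine, and only the support of the driving forces is used.

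The results have limits. They concern population distributions, and we give no estimator or rate. Each equation has one monotone noise, so a hidden confounder must act through the noises. Special parametric families can violate Assumptions 2 and 3, and we make no claim for them. With dependent noises, uniqueness is proved among the models that satisfy the assumptions. We do not know whether scalar unobserved forces suffice in that case.

## Appendix A. Two Lemmas

For a vector field $W$, write $W|_D$ for its coordinates in $D$.

**Lemma 2.** Let $e$ depend only on $v_D$ and be rich on an open set. Put $E(v)=\operatorname{span}\{e,\ \partial_le:l\in D\}$. The following hold on that set.

(a) Let $W,Y$ be smooth vector fields and $\gamma$ a smooth function. If $Y(We+\gamma e)\in E$ at a point, then $Y|_D=0$ or $W|_D=0$ at that point.

(b) No fixed nonzero vector lies in $E(v)$ for all $v$ in a nonempty open subset.

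(c) Let $C\cap D\ne\emptyset$. Suppose that $\partial_le'=W_le$ for all $l\in C$, where each $W_l$ is supported on $C\cap D$. Then there is a scalar function $\mu$ with $\partial_le'=\mu\,\partial_le$ for all $l\in C$.

*Proof.* Modulo $E$, identify $\partial_l\partial_ne$ with the monomial $\xi_l\xi_n$, and set $\xi_l=0$ for $l\notin D$. Richness makes this identification one-to-one. Write $W(\xi)=\sum_n(W)_n\xi_n$. Richness also ensures that the coefficients of a smooth section of $E$ are smooth.

(a) The vector corresponds to $Y(\xi)W(\xi)$, and a product of nonzero linear forms is nonzero.

(b) Write the vector as $We+\gamma e$, with $W$ supported on $D$, and apply $\partial_l$ for some $l\in D$. Part (a) gives $W=0$. Then $\gamma\,\partial_le+(\partial_l\gamma)e=0$, so $\gamma=0$.

(c) Equality of mixed partials gives $\xi_nW_l(\xi)=\xi_lW_n(\xi)$ for $l,n\in C$. Taking $n\in C\cap D$ gives $W_l=0$ for $l\in C\setminus D$. If $|C\cap D|=1$, we are done. Otherwise $\xi_l$ divides $W_l(\xi)$ for each $l\in C\cap D$, and the quotients agree. ∎

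Count each node among its own ancestors. Let $C_i$ be the strongly connected component of $i$, and put $B_i=D_i\cap C_i$.

**Lemma 3.** (a) If $j$ is not an ancestor of $i$, then $Z_j|_{D_i}=0$. The vectors $Z_j|_{D_i}$ with $j\in C_i$ are supported on $B_i$ and span $\mathbb R^{B_i}$.

(b) Consider an open set of $(\theta_1,\dots,\theta_m,v)$ on which all $e_i$ are rich. On a dense open subset, $Z_je_i\ne0$ for every $i$ and every ancestor $j$ of $i$.

*Proof.* (a) The matrix $J^{-1}$ is a polynomial in $J$. Hence $(J^{-1})_{lj}=0$ unless $j$ is an ancestor of $l$. All nodes of $D_i$ are ancestors of $i$, which gives the claims about supports. The matrix $J^{-1}$ is block triangular, so its diagonal block on $C_i$ is invertible. This gives the span.

(b) By richness, for fixed $v$ the map $(\theta_1,\dots,\theta_m)\mapsto J$ is a submersion into the space of matrices whose $l$th row is supported on $D_l$ for each $l$. On that space the rational function $(J^{-1})_{ij}$ is nonzero: it equals one at the identity matrix with entries $-1$ added along a directed path from $j$ to $i$. So $(Z_j)_i\neq0$ on a dense open set, and there $Z_je_i\ne0$ by richness. ∎

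## Appendix B. Proof of Proposition 1

**Step 1: the change of parameters is smooth.** By Scheffé's lemma, Assumption 1 and compactness, both parametrizations are homeomorphisms onto $\mathcal P$. So $p_{\chi(\theta')}=p'_{\theta'}$ defines a homeomorphism $\chi:\Theta'\to\Theta$. By invariance of domain it preserves dimension and interiors.

By Assumption 1, for each $\theta$ there are points $v^1,\dots,v^k$ such that $(\ell(\cdot\,;v^r))_{r\le k}$ is a smooth chart near $\theta$. Its composition with $\chi$ is $(\ell'(\cdot\,;v^r))_{r\le k}$, which is smooth. Thus $\chi$ is smooth on the interior, and by symmetry so is its inverse.

**Step 2: two modules of $M'$ cannot move the same module of $M$.** Fix an interior $\theta$ at which Assumption 3 holds for $M$. For $a\in I'$, let $X^a=\partial\chi/\partial\theta_a'^{\top}$, a $k\times k'_a$ matrix of full column rank. Say that $a$ *touches* $i\in I$ if the rows of $X^a$ indexed by $K_i$ are not all zero.

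Suppose that $a\ne b$ both touch $i$. A vector space is not the union of two proper subspaces, so some $w\in\mathbb R^k$ supported on $K_i$ satisfies

$$x=(X^a)^\top w\ne0,\qquad y=(X^b)^\top w\ne0.$$

Adding $w^{\otimes n}$ to the tensor of $n$th derivatives of $\ell$ changes only internal derivatives. We derive a contradiction in each setting.

*Setting A.* Choose private coordinates $\sigma$ of $a$ and $\tau$ of $b$ whose columns $\xi$ and $\eta$ in $X^a$ and $X^b$ satisfy $\beta:=\langle w,\xi\rangle\langle w,\eta\rangle\ne0$. Fix $v$ and all other coordinates of $\theta'$. In $p'=\pm\det\partial U'/\partial v$, one row depends on $\sigma$, one depends on $\tau$, and the other $m-2$ are fixed. Working modulo the fixed rows gives

$$p'=A_1(\sigma)\tilde A_1(\tau)+A_2(\sigma)\tilde A_2(\tau).$$

Put $\kappa=\partial_\sigma\partial_\tau\log p'$. Then $p'^2\kappa=p'p'_{\sigma\tau}-p'_\sigma p'_\tau$ is the Wronskian of $A_1,A_2$ times that of $\tilde A_1,\tilde A_2$. Where $\kappa\ne0$, we obtain Liouville's equation $\partial_\sigma\partial_\tau\log|\kappa|=-2\kappa$. Hence

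$$\kappa\kappa_{\sigma\tau}-\kappa_\sigma\kappa_\tau+2\kappa^3=0. \tag{7}$$

This holds on the closure of $\{\kappa\ne0\}$ by continuity, and trivially elsewhere.

By the chain rule, $\kappa,\kappa_\sigma,\kappa_\tau,\kappa_{\sigma\tau}$ are linear in the $\theta$-derivatives of $\ell$, with coefficients not depending on $v$. They involve orders at most $2,3,3,4$ respectively. The leading terms of $\kappa$ and $\kappa_{\sigma\tau}$ are $\nabla^2\ell(\xi,\eta)$ and $\nabla^4\ell(\xi,\xi,\eta,\eta)$.

Adding $w^{\otimes4}$ therefore changes the left side of (7) by $\kappa\beta^2$. Assumption 3 with $n=4$ gives $\kappa=0$ for all $v$ at our $\theta$. Adding $w^{\otimes2}$ changes $\kappa$ by $\beta$, so Assumption 3 with $n=2$ gives $\beta=0$. This is a contradiction.

*Setting B.* By the chain rule, $S'_{ab}(v)$ equals $(X^a)^\top\nabla^2\ell\,X^b$ plus a linear function of $\nabla\ell$ with coefficients not depending on $v$. Let $r$ be its maximal rank over $v$. Lemma 1 gives $r\le2$. Its minors of size $r+1$ vanish for all $v$, so Assumption 3 with $n=2$ gives

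$$\operatorname{rank}\big(S'_{ab}(v)+xy^\top\big)\le r\qquad\text{for all }v.$$

At each point of the open set where $S'_{ab}$ has rank $r$, it follows that $x$ is in its column space or $y$ is in its row space. Both conditions are closed in that set, so one holds on a nonempty open subset. Exchanging $a$ and $b$ if needed, assume that it is the first.

If $a$ is an equation, Lemma 1 puts the column space inside the span of $e_a'$ and its first derivatives. This contradicts Lemma 2(b). If $a=0$, the column space is spanned by $Z'_bs'_0$. Then $Z'_bs_0'$ and $Z'_bZ'_bs_0'$ are both multiples of $x$ on an open set. This contradicts Assumption 2b.

**Step 3: counting.** Every $a$ touches some module, because the sets $K_i$ cover all coordinates. Step 2 then gives $|I'|\le|I|$. Equality holds by definition in Setting A and by symmetry in Setting B. So each $a$ touches exactly one $i$, and we write $a=\pi(i)$. The columns of $X^{\pi(i)}$ vanish on every $K_j$ with $j\neq i$. They are therefore supported on the private coordinates $\theta_i$.

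For a given $\pi$, this support property holds on a closed subset of $\Theta^\circ$. These finitely many subsets are disjoint and their union is dense. By connectedness, one of them is all of $\Theta^\circ$.

In particular $k'_{\pi(i)}\le k_i$. Also $\sum_ak'_a\ge\sum_ik_i$, by hypothesis in Setting A and by symmetry in Setting B. Hence $d\chi$ maps the coordinate subspace of $\theta'_{\pi(i)}$ onto that of $\theta_i$. It follows that $g'$ has zero derivative in every $\theta_j$, and that $\theta'_{\pi(i)}$ has zero derivative in $\theta_j$ for $j\neq i$. Since $\Theta^\circ$ is a box, this is the stated form.

**Step 4: the noise law is not exchanged with an equation.** Suppose that $0\in I$. Parametrize both models by $\theta$, and take a point where the vectors $e$ of all equations in both models are rich. Consider this property of a module $i$: every $\partial_ls_i$ lies in the span of $s_i$ and the columns of $S_{ij}$, $j\in I\setminus\{i\}$. The property depends only on the densities. It holds for the noise law, because $S_{0j}=(Z_js_0)e_j^\top$ and the $Z_j$ form a basis. It fails for an equation by Lemmas 1 and 2(a), because $Z_iF_i=1$ implies $Z_i|_{D_i}\ne0$. Hence $\pi(0)=0$. ∎

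## Appendix C. Proof of Proposition 2

Fix one version of each equation, and call the resulting maps $U$ and $U'$. The points at which all $m$ families are rich form a dense open set. Take a point $v^0$ in it. Enlarging the finite lists of versions if necessary, we may assume that each $e_i=(U_i^a-U_i)_a$ is rich near $v^0$. Put $e_i'=(U_i'^a-U_i')_a$ and

$$\hat U_i=U_i+t_i^\top e_i,\qquad \hat U_i'=U_i'+t_i^\top e_i'.$$

By multilinearity, $\hat U$ and $\hat U'$ have equal Jacobian determinants. These are nonzero for $(t,v)$ near $(0,v^0)$. Lemmas 1 and 3 are local computations, so they apply with $t$ in place of $\theta$ and with $q=1$. Thus

$$Z_ie_i=Z'_ie'_i,\qquad (Z_je_i)(Z_ie_j)^\top=(Z'_je'_i)(Z'_ie'_j)^\top\quad(i\ne j). \tag{8}$$

Work on an open set of $(t,v)$ where each $Z_je_i$ and each $Z'_je'_i$ is either identically zero or nowhere zero. Such sets cover a dense subset of the neighbourhood.

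**Step 1: a preorder.** Write $j\preceq i$ if $j=i$ or $Z'_je'_i\ne0$. By (4),

$$\partial(Z'_je'_i)/\partial t_n^\top=-(Z'_ne'_i)(Z'_je'_n)^\top.$$

So $\preceq$ is transitive. By (8) and Lemma 3, its equivalence classes are the components $C_i$.

**Step 2: lower sets.** Let $H$ be closed downward under $\preceq$, and take $i\in H$ and $j\notin H$. The fields $Z'$ commute, so

$$Z'_j(Z_ie_i)=Z'_jZ'_ie'_i=Z'_iZ'_je'_i=0.$$

Since $Z_i|_{D_i}\ne0$, Lemma 2(a) gives $Z'_j|_{D_i}=0$. Thus the $m-|H|$ independent vectors $Z'_j$ with $j\notin H$ vanish on $\bigcup_{i\in H}D_i\supseteq H$. This union must therefore equal $H$, and

$$\operatorname{span}\{Z'_j:j\notin H\}=\operatorname{span}\{\partial_l:l\notin H\}. \tag{9}$$

In particular, $Z'_j\hat U_i=0$ unless $j\preceq i$.

**Step 3: inside a component.** Fix $i$ and let $H=\{j:j\preceq i\}$. The set $H\setminus C_i$ is also closed downward. By (9), each $\partial_l$ with $l\in C_i$ is a combination of the $Z'_j$ with $j\in C_i$ or $j\notin H$. If $j\notin H$, then $Z'_je'_i=0$. If $j\in C_i$, then $Z'_je'_i$ is a multiple of $Z_je_i$ by (8).

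By Lemma 3(a), we get $\partial_le'_i=W_le_i$ with $W_l$ supported on $B_i$. Lemma 2(c) gives $\partial_le'_i=\mu\,\partial_le_i$ for $l\in C_i$. The same equation holds for $l\notin H$, where both sides vanish.

Now take $j\in C_i\setminus\{i\}$. By (9), $Z'_j$ vanishes on $H\setminus C_i$, so $Z'_je'_i=\mu\,Z'_je_i$. The left side is a nonzero multiple of $Z_je_i$. By richness, $Z'_j|_{D_i}$ is a multiple of $Z_j|_{D_i}$. Since $Z_j\hat U_i=0$, we conclude that $Z'_j\hat U_i=0$.

**Step 4: the global argument.** By Steps 2 and 3, the matrix $(Z'_j\hat U_i)_{ij}$ is triangular after reordering the indices. It is the product of one Jacobian and the inverse of the other, so its determinant is one. Hence $\prod_iZ'_i\hat U_i=1$. This identity does not mention the order. By continuity it holds at $(0,v^0)$, and then at $t=0$ for all $v$.

Let $T=U\circ U'^{-1}$, a map of $(0,1)^m$ to itself. We have shown that $\prod_i\partial T_i/\partial u_i=1$. Each $T_i$ is therefore monotone in $u_i$, and its range gives $\int_0^1|\partial T_i/\partial u_i|\,du_i\le1$. Consequently

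$$1=\int\prod_i\Big|\frac{\partial T_i}{\partial u_i}\Big|^{1/m}du\le\frac1m\sum_i\int\Big|\frac{\partial T_i}{\partial u_i}\Big|\,du\le1.$$

Equality forces $|\partial T_i/\partial u_i|=1$ everywhere. As $T_i$ takes values in $(0,1)$, it equals $u_i$ or $1-u_i$. ∎

## Appendix D. Proof of Proposition 3

Here $\theta=(\theta_1,\dots,\theta_m)$, and the laws $q$ and $q'$ are fixed. Equation $i$ of $M'$ is solved for $V_{\pi(i)}$. The reparametrization in Proposition 1 multiplies $e_i'$ by an invertible matrix that does not depend on $v$, so it preserves richness.

In Steps 1–3 we work near a point where the following hold in both models:

- all $e_i$ are rich;
- the conclusion of Lemma 3(b) holds;
- each $\gamma_{ij}$ is identically zero or nowhere zero.

Such points form a dense open set.

**Step 1: the space $N_i$.** There are two cases.

*Case 1: some $\gamma_{ij}$ with $j\ne i$ is nonzero.* The vector $Z_ie_j$ is either zero or independent of $e_j$. By (3) and Lemma 3, the column space of $S_{ij}$ is spanned by $\gamma_{ij}e_i$ and $Z_je_i$ if $j\in C_i$, and by $\gamma_{ij}e_i$ otherwise. Using $s_i$ as well, $N_i$ is spanned by $e_i$ and all $Z_je_i$ with $j\in C_i$. Put $\tilde e_i=e_i$ and $L_i=\operatorname{span}\{e_i\}$.

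*Case 2: all $\gamma_{ij}$ with $j\ne i$ vanish.* Locally, $\gamma_i$ is then a function of $F_i$ alone. Choose $\rho>0$ whose logarithmic derivative is this function. Put $\tilde e_i=\rho(F_i)e_i$ and $L_i=\{0\}$. The function $\tilde e_i$ depends only on $v_{D_i}$ and is rich. Moreover $Z_i\tilde e_i=\rho\,s_i$, and $Z_j\tilde e_i=\rho\,Z_je_i$ for $j\ne i$. So $N_i$ is spanned by the $Z_j\tilde e_i$ with $j\in C_i$.

In both cases Lemma 3(a) gives

$$N_i=L_i\oplus\operatorname{span}\{\partial_l\tilde e_i:l\in B_i\}. \tag{10}$$

**Step 2: the graph.** If $l\notin D_i$, then $N_i$ is constant in $v_l$ by (10). Since $s_i\in N_i$, we get $\partial_ls_i\in N_i$. If $l\in D_i$, Lemma 2(a) gives $\partial_ls_i\notin N_i$. This proves (6).

The same argument applies to $M'$, which has the same $s_i$ and $N_i$. So equation $i$ involves the variables $D_i$ in both models, and $\pi(i)\in D_i$. The cycles of $\pi$ thus trace cycles of $G$, and $\pi$ preserves each component of $G$. If $l\to\pi(i)$ is an edge of $G'$, then $l\in D_i$, so $l$ is an ancestor of $\pi(i)$ in $G$. By symmetry the two graphs have the same ancestral relations. The sets $C_i$ and $B_i$ are therefore common to both models. Comparing dimensions in (10) shows that equation $i$ falls under the same case in both.

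**Step 3: inside a component.** We claim that $L'_i=L_i$ and that, for some $\mu\ne0$,

$$\partial_l\tilde e'_i\equiv\mu\,\partial_l\tilde e_i\pmod{L_i},\qquad l\in B_i. \tag{11}$$

In Case 1, both $e'_i$ and $\partial_ie'_i$ lie in $N_i$ by (10) for $M'$. Write $e'_i=We_i+\mu e_i$ with $W$ supported on $B_i$. Lemma 2(a) gives $W=0$, and the claim follows. In Case 2, it follows from (10) and Lemma 2(c) with $C=B_i$. In both cases $\mu\neq0$ because $\tilde e'_i$ is rich.

Take $j\in C_i\setminus\{i\}$. Modulo $L_i$, the column space of $S_{ij}$ is spanned by $Z_j\tilde e_i$. It is also spanned by $Z'_j\tilde e'_i$, which is congruent to $\mu Z'_j\tilde e_i$ by (11). Richness makes $Z_j|_{D_i}$ a multiple of $Z'_j|_{D_i}$. Hence $Z_jF'_i=0$. By continuity this holds for all $(\theta,v)$.

**Step 4: across components.** Let $T(\theta;\cdot)=F'(\theta;\cdot)\circ F(\theta;\cdot)^{-1}$. It carries $q$ to $q'$, and $\partial T_i/\partial u_j=Z_jF'_i$. Let $A_i$ be the set of ancestors of $i$ outside $C_i$. By Step 3 and Lemma 3(a), $T_i$ depends on $u$ only through $u_i$ and $u_{A_i}$. The Jacobian of $T$ is thus triangular in a suitable order. So $\partial T_i/\partial u_i$ is nonzero and has constant sign.

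We show that $T_i=\varphi_i(u_i)$, with no dependence on $\theta$, by induction along a topological order of the components. Suppose that this holds for all $j\in A_i$. Since these $\varphi_j$ are invertible, the joint law of $\epsilon_{A_i}$ and $T_i(\theta;\epsilon_i,\epsilon_{A_i})$ does not depend on $\theta$.

Take two values of $\theta$. For almost every $u_{A_i}$, the two maps $T_i(\theta;\cdot,u_{A_i})$ carry the conditional law of $\epsilon_i$ to the same law. That conditional law has a positive density. Both maps are continuous and strictly monotone in the same direction, so they coincide. By continuity, $T_i$ does not depend on $\theta$.

Finally, differentiate $F'_i=T_i(F)$ in $\theta_j$ for $j\in A_i$. This gives $(\partial T_i/\partial u_j)\,e_j=0$. Since $e_j\ne0$ on a dense set, $T_i$ depends only on $u_i$. It is onto because $T$ is, so it is a diffeomorphism of $\mathbb R$. ∎

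## Appendix E. Proof of Theorem 2

**The perturbations.** Add to $F_i$ the function

$$h_i=\exp(-|v_{D_i}|^2)\,P_i(\theta_{K_i},v_{D_i}).$$

If $0\in I$, add to $q$ the function $h_0=\partial_{u_1}\big(w(u)P_0(\theta_{K_0},u)\big)$. Here $w>0$ is smooth, and $w$ and $|\nabla w|$ are at most $e^{-|u|^2}\min\{1,\min_\theta q\}$. Such a $w$ exists by a partition of unity. Let $\Lambda$ be the space of these perturbations, with the $P_i$ polynomials of degree at most $N$.

Small perturbations are again models. Indeed, $h_0$ integrates to zero and $q+h_0>0$. The bounds on $J^{-1}$ and $\partial_iF_i$ persist, and a smooth self-map of $\mathbb R^m$ with uniformly bounded inverse Jacobian is a diffeomorphism, by Hadamard's theorem.

By Hermite interpolation, for large $N$ we can prescribe the derivatives of $h_i$ up to order five at any bounded number of distinct points. The numbers of points used below are bounded in terms of $k$ and $m$, so one $N$ suffices. Call points $v^1,v^2,\dots$ *separated* if any two differ in every coordinate.

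The first variation of $\ell$ is

$$\sum_{i\ge1}(Z_i+\gamma_i)h_i+(h_0/q)\circ F. \tag{12}$$

Since $Z_i|_{D_i}\ne0$, any single module can give (12) arbitrary values at separated points.

We use a standard dimension count. Suppose that $\lambda\mapsto\Psi(\lambda,x)$ is a submersion for each $x$ in a $d$-dimensional manifold, possibly with corners. Suppose that $\Sigma$ is a finite union of submanifolds of codimension greater than $d$. Then for almost every $\lambda$, the map $\Psi(\lambda,\cdot)$ misses $\Sigma$. This holds because $\Psi^{-1}(\Sigma)$ has smaller dimension than $\Lambda$.

**Assumption 1.** Fix $2k+1$ separated points. If $\theta\ne\tilde\theta$, then they differ on some $K_i$. Perturbing that module shows that $\lambda\mapsto(\ell(\theta;v^r)-\ell(\tilde\theta;v^r))_r$ is a submersion. The dimension count with $\Sigma=\{0\}$ gives injectivity.

A unit vector $\xi$ is nonzero on some $K_i$. Use perturbations $h_i$ that vanish at $\theta$ for all $v$ and have prescribed derivative along $\xi$. They show that $\lambda\mapsto(\partial_\xi\ell(\theta;v^r))_r$ is a submersion. The same count gives linear independence.

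**Assumptions 2a and 2b.** Fix an equation $i$, a rational ball in $\mathbb R^m$, and $k+1$ separated points in the ball. For Assumption 2a, also fix $r_i+1$ distinct values of $\theta_i$.

Richness at one point says that a matrix of derivatives has full rank. This matrix is $r_i\times r_i$ for 2a and $k_i\times r_i$ for 2b. By interpolation, the map from $\lambda$ to the $k+1$ matrices is a submersion for every $\theta$. For 2a we also use that the distribution function of $\epsilon_i$ is smooth with positive derivative.

The tuples in which all $k+1$ matrices are rank deficient form a finite union of submanifolds of codimension at least $k+1$. So for almost every $\lambda$, richness holds somewhere in the ball for every $\theta$. There are countably many balls, which gives density. The condition on the noise law follows in the same way, using $h_0$ and matrices of size $k_0\times2$.

**Assumption 3.** Fix $\theta^*$ and $n\in\{2,4\}$. Let $Q(v)$ list the internal derivatives of order $n$ at $\theta^*$. Let $R(v)$ list the other derivatives of orders $1,\dots,n$. Let $\Lambda_*\subset\Lambda$ consist of the perturbations whose $\theta$-derivatives of orders $0,\dots,n-1$ vanish identically at $\theta^*$.

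Fix a coset of $\Lambda_*$. By Taylor expansion and (12), $R$ is constant on the coset and $Q(v)$ is affine in $\lambda$. At separated points, the map $\lambda\mapsto(Q(v^r))_r$ is onto. To see this, multiply a monomial of degree $n$ in $(\theta-\theta^*)_{K_i}$ by an interpolating polynomial.

Among polynomials $P(Q,R)$ of degree at most three, let $\mathcal N$ be the subspace of those with $P(\cdot,R(v))\equiv0$ for all $v$. Let $\delta$ be its codimension. Choose $\delta$ pairs $(Q^r,v^r)$ such that the functionals $P\mapsto P(Q^r,R(v^r))$ have common kernel $\mathcal N$. This says that a $\delta\times\delta$ determinant is nonzero, so by continuity we may take the $v^r$ separated.

Substituting $Q^r=Q(v^r)$ turns this determinant into a polynomial on the coset. It is nonzero by the surjectivity above, so it vanishes only on a null set. Outside that set, every $P$ with $P(Q(v),R(v))\equiv0$ belongs to $\mathcal N$. This is Assumption 3 at $\theta^*$ for order $n$.

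The set of $\lambda$ where this property fails is Borel, since it is where two lower semicontinuous ranks differ. By Fubini's theorem it is null. Taking the union over both values of $n$ and a countable dense set of $\theta^*$ completes the proof. ∎
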